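# ON THE CONVERGENCE OF STATIONARY POINTS IN THE OPTIMAL DESIGN OF BEAMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discretization of a design problem should preserve stationary points as well as minimizers. Kirjner Neto and Polak established this property, called weak consistency, for an Euler discretization, with relaxed constraints, of cantilever and fixed Euler-Bernoulli beams. Their hypotheses include uniformly Lipschitz depths between positive bounds, and cost and constraint functions with Lipschitz gradients. We give a short, self-contained proof for both beams at once, which also admits any load of bounded variation. The mesh enters the beam equations only through two integration operators, and these converge in operator norm on the functions of bounded variation. No sensitivity equations are needed. We also show that a supplementary assertion of the original theorem, which excludes infeasible stationary points of the discrete problems, fails as stated. We prove it for fine meshes when the constraint qualification also holds at designs with active constraints.

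**Key Words:** optimal design, consistent approximations, epiconvergence, optimality functions, bounded variation.

**AMS(MOS) subject classification.** primary 49Q10; secondary 65K10

## 1. INTRODUCTION

Nonlinear programming algorithms applied to a discretized design problem generally return stationary points. One therefore needs to know that limits of such points, as the mesh is refined, are stationary for the original problem. The theory of consistent approximations in [6] secures this by requiring epiconvergence of the problems together with a limit inequality for their optimality functions.

In [4], Kirjner Neto and Polak verify these requirements for cantilever and fixed beams with continuum constraints. Their main result, Corollaries 3.13 and 4.7 of [4], is that the discretized problems are weakly consistent approximations. They first estimate the error of Euler's method for the shear force, the bending moment and the deflection. They then derive continuous and discrete sensitivity equations and estimate the error again. For the fixed beam, the process is repeated with a matrix equation for the support reactions and with its derivative.

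Later general results do not supply these estimates. The sufficient conditions in [8] are finite dimensional and take convergence of values and subgradients as a hypothesis. In [1], only the index set of a semi-infinite constraint is discretized. In [3], closeness of stationarity measures is deduced from closeness of values, for functions on $\mathbb R^d$ already known to be weakly convex. We know of no proof of the beam theorem other than that of its authors.

In this paper, we obtain all the state and sensitivity estimates from one inequality. The exact and discrete states are values of the *same polynomial* in the depth, two reciprocals and two integration operators. The product rule shows that this is also true of their derivatives, which therefore need not be computed. On the algebra of functions of bounded variation, discretization moves each operator by at most twice the mesh size. Since polynomials are Lipschitz continuous on bounded sets, the estimates follow together, for both beams, and discontinuous loads need no separate treatment.

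The underlying inequality is the classical error bound for Riemann sums [7, Part II, Problem 9]. The view of a discretization as an operator-norm perturbation inside a fixed smooth map is that of Brezzi, Rappaz and Raviart [2]. The problems, the relaxation of the constraints, the optimality functions and the use of interpolants in Section 4 come from [4]. The convexity argument in Theorem 4.2 is standard (see [5]). Our contribution is the argument of Section 3 and the correction in Section 5. No result of these papers is assumed. We do not discuss the algorithm in [4], whose convergence is deduced there from [6].

The paper is organized as follows. Section 2 contains the definitions. Section 3 states the design problems and proves the estimates. Section 4 proves weak consistency. Section 5 treats the second sentence of the two corollaries in [4], which concerns infeasible stationary points. That sentence is false as stated, and we give a corrected version and a counterexample. Section 6 concludes.

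## 2. CONSISTENT APPROXIMATIONS

We use the definitions of [6], in the form needed in [4]. Let $H$ be a closed subset of a normed space, and let $Z\subset H$ and $Z_N\subset H_N\subset H$. Consider the problems

$$\mathbf P:\quad \min_{h\in Z}f(h),\qquad\qquad \mathbf P_N:\quad \min_{h\in Z_N}f_N(h). \tag{2.1}$$

**Definition 2.1.** The $\mathbf P_N$ *epiconverge* to $\mathbf P$ if:

(a) each $h\in Z$ is the limit of points $h_N\in Z_N$, defined for large $N$, with $\limsup f_N(h_N)\le f(h)$;

(b) whenever $h_N\in Z_N$ and $h_N\to h$ along a subsequence, $h\in Z$ and $\liminf f_N(h_N)\ge f(h)$ along that subsequence. □

**Definition 2.2.** An *optimality function* for $\mathbf P$ is an upper semicontinuous function $\theta:H\to(-\infty,0]$ that vanishes at every local minimizer of $\mathbf P$. Its zeros are called *stationary points*. Optimality functions $\theta_N:H_N\to(-\infty,0]$ for $\mathbf P_N$ are defined in the same way. □

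**Definition 2.3.** Let $\theta,\theta_N$ be optimality functions. The pairs $(\mathbf P_N,\theta_N)$ are *weakly consistent approximations* to $(\mathbf P,\theta)$ if the $\mathbf P_N$ epiconverge to $\mathbf P$ and $\limsup\theta_N(h_N)\le\theta(h)$ along every subsequence on which $h_N\in H_N$ and $h_N\to h$. They are *consistent approximations* if, in addition, $\theta<0$ on $H\setminus Z$ and $\theta_N<0$ on $H_N\setminus Z_N$ for every $N$. □

## 3. OPTIMAL DESIGN OF CANTILEVER AND FIXED BEAMS

The beam has length $L>0$, width $b>0$ and modulus of elasticity $E>0$. Given $0<\alpha<\beta$ and $\gamma\ge0$, its depth is chosen from

$$H\triangleq\{h:[0,L]\to[\alpha,\beta]\ \mid\ |h(x)-h(x')|\le\gamma|x-x'|\ \text{ for all }x,x'\}. \tag{3.1}$$

This set is convex and, by the Ascoli-Arzelà theorem, compact in the sup-norm. Hence uniform convergence and $L_2$ convergence coincide on $H$.

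The load density is $m-Kh$, with $K\ge0$. The cost and the constraints are specified by functions $\tilde\phi^j(h,M,V,y,x)$, $0\le j\le q$, of depth, moment, shear, deflection and position, and by bounds $r^j(x)$, $j\in\mathbf q\triangleq\{1,\dots,q\}$.

**Assumption 3.1.**

(a) The function $m:[0,L]\to\mathbb R$ has bounded variation.

(b) The $r^j$ are Lipschitz continuous and bounded below by some $\hat r>0$.

(c) The $\tilde\phi^j:[\alpha,\beta]\times\mathbb R^3\times[0,L]\to\mathbb R$ have gradients that are Lipschitz continuous on bounded sets. □

These conditions follow from Assumption 3.1 of [4], where $m$ is piecewise Lipschitz with finitely many discontinuities.

We describe the original and the discrete problems together. The index $N$ ranges over the positive integers and $\infty$. For the fixed beam we take $N\ge2$, because the matrix $A$ below is singular when $N=1$.

For finite $N$, let $\Delta\triangleq L/N$ and $T_N\triangleq\{0,\Delta,\dots,L\}$. Let $H_N$ consist of the $h\in H$ that are affine between consecutive nodes, and let $s^-\le s\le s^+$ be the nearest nodes on either side of $s$. For $N=\infty$, let $\Delta=0$, $T_N=[0,L]$, $H_N=H$ and $s^\pm=s$. *The subscript $\infty$ will be omitted.* Define

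$$(I_Nu)(x)\triangleq\int_0^xu(s^-)\,ds,\qquad (J_Nu)(x)\triangleq\int_x^Lu(s^+)\,ds. \tag{3.2}$$

For any $h\in H$, not necessarily in $H_N$, the *state* $S_N(h)\triangleq(h,M,V,y)$ is given by

$$V_c=J_N(m-Kh),\qquad M_c=J_NV_c, \tag{3.3a}$$

$$M=M_c+p^Tg,\qquad V=V_c-g_1,\qquad y=\frac{12}{Eb}\,I_NI_N(Mh^{-3}), \tag{3.3b}$$

where $p(x)\triangleq(x,1)^T$ and $g=(g_1,g_2)^T$. For the cantilever beam, $g=0$. For the fixed beam,

$$g=-A^{-1}\,I_N(pM_ch^{-3})(L),\qquad A\triangleq I_N(pp^Th^{-3})(L). \tag{3.3c}$$

The inverse exists, since for $2\le N\le\infty$

$$\det A=\frac12\int_0^L\!\!\int_0^L\frac{(s^--\sigma^-)^2}{h(s^-)^3h(\sigma^-)^3}\,ds\,d\sigma\ \ge\ \frac{L^2(L^2-\Delta^2)}{12\beta^6}\ \ge\ \frac{L^4}{16\beta^6}. \tag{3.3d}$$

For $N=\infty$, (3.3a-c) are the beam equations (3.1d-f) and (4.1b-e) of [4] in integrated form. For finite $N$, the integrals (3.2) are rectangle sums at the nodes, so the nodal values are exactly those of the schemes (3.5b-d), (4.2f) and (4.5b-d) of [4].

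Let $\phi_N^j(h,x)\triangleq\tilde\phi^j(S_N(h)(x),x)$, and set

$$f_N(h)\triangleq\int_0^L\phi_N^0(h,s^-)\,ds, \tag{3.4a}$$

$$\psi_N(h)\triangleq\max_{j\in\mathbf q}\max_{x\in T_N}\{\phi_N^j(h,x)-(1+\Delta^{1/2})r^j(x)\}. \tag{3.4b}$$

The design problems of [4] and their approximations are the problems (2.1) with $Z_N\triangleq\{h\in H_N\mid\psi_N(h)\le0\}$.

We now turn to the estimates. Let $\mathcal B$ be the Banach space of everywhere defined functions of bounded variation on $[0,L]$, with the norm $\|u\|\triangleq\sup|u|+\operatorname{Var}u$. This norm satisfies $\|uv\|\le\|u\|\,\|v\|$.

**Lemma 3.2.** As operators on $\mathcal B$, $I$ and $J$ have norm at most $2L$, and

$$\|I_N-I\|\le2\Delta,\qquad\|J_N-J\|\le2\Delta. \tag{3.5}$$

*Proof.* A primitive of a function $e$ that vanishes at an endpoint has norm at most $2\int_0^L|e|$. Taking $e=u$ gives the first claim. For (3.5), take $e(s)=u(s^\pm)-u(s)$. On each closed mesh interval, $|e|$ is at most the variation of $u$ on that interval. Hence $\int_0^L|e|\le\Delta\operatorname{Var}u$. □

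For $h,h'\in H$ and $t\in[0,1]$, we write $h_t\triangleq h+t(h'-h)$. The letter $C$ denotes constants that do not depend on $N,h,h',t$ or $x$.

**Lemma 3.3.** The map $t\mapsto S_N(h_t)\in\mathcal B^4$ is twice differentiable, and for $k=0,1,2$:

(a) $\|\partial_t^kS_N(h_t)\|\le C$ and $\|\partial_t^kS_N(h_t)-\partial_t^kS(h_t)\|\le C\Delta$;

(b) $\partial_t^kS_N(h_t)$ is Lipschitz continuous in $x$ with constant $C$, and depends continuously on $(h,h')$ in the sup-norm.

*Proof.* Consider the six variables

$$h_t,\qquad v\triangleq h'-h,\qquad w\triangleq1/h_t,\qquad\delta\triangleq1/\det A,\qquad I_N,\qquad J_N, \tag{3.6a}$$

where $A$ is evaluated at $h_t$. For the cantilever beam, omit $\delta$. Numbers are regarded as constant functions. The first four variables are bounded in $\mathcal B$, by (3.1), the bound $\operatorname{Var}w\le\gamma L/\alpha^2$, and (3.3d). The last two are bounded in operator norm, by Lemma 3.2.

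By a *polynomial* we mean an expression formed from the first four variables and fixed elements of $\mathcal B$ by finitely many sums, products, applications of $I_N$ or $J_N$, and evaluations at $L$. Each of these operations is a bounded linear or bilinear map. In particular, applying an operator to a function is bilinear in the pair. Hence every polynomial is bounded and Lipschitz continuous on bounded sets of the six variables.

By (3.3a-c) and Cramer's rule, the components of $S_N(h_t)$ are polynomials whose form does not depend on $N$. So is $\det A$, and it does not involve $\delta$. The identity $a^{-1}-c^{-1}=a^{-1}c^{-1}(c-a)$ allows us to differentiate the reciprocals in $\mathcal B$, and

$$\partial_th_t=v,\qquad\partial_tv=0,\qquad\partial_tw=-w^2v,\qquad\partial_t\delta=-\delta^2\,\partial_t\det A. \tag{3.6b}$$

By the product rule, applied first to $\det A$, the $t$-derivative of a polynomial is again a polynomial, with a form independent of $N$. This proves differentiability and the first bound in (a).

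Now replace $N$ by $\infty$. The variables $h_t,v,w$ do not change, and the operators change by at most $2\Delta$. Hence $\det A$ changes by at most $C\Delta$, and by (3.3d) so does $\delta$. Lipschitz continuity of polynomials gives the second bound in (a).

For (b), note that $h_t$ and $v$ have Lipschitz constant at most $2\gamma$. Each of $M,V,y$ is the image of a polynomial under $I_N$ or $J_N$, plus an affine function of $x$ whose coefficients are polynomials. The same is then true of their $t$-derivatives, so all these functions have slopes bounded by $C$. Finally, the operations above and the two reciprocals preserve uniform convergence, which gives continuity in $(h,h')$. □

Let $D\phi_N^j(h,x;h'-h)$ and $Df_N(h;h'-h)$ be the right derivatives at $t=0$ of $\phi_N^j(h_t,x)$ and $f_N(h_t)$. The linearized constraint function is

$$\tilde\psi_N(h,h')\triangleq\max_{j\in\mathbf q}\max_{x\in T_N}\{\phi_N^j(h,x)+D\phi_N^j(h,x;h'-h)-(1+\Delta^{1/2})r^j(x)\}. \tag{3.7}$$

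Note that $\tilde\psi_N(h,h)=\psi_N(h)$. Also, $t\mapsto\tilde\psi_N(h,h_t)$ is convex, being a maximum of affine functions.

**Lemma 3.4.** The functions $f_N,\psi_N,Df_N,\tilde\psi_N$ are continuous in $h,h'\in H$, and

$$|f_N(h_t)-f_N(h)-t\,Df_N(h;h'-h)|+|\psi_N(h_t)-\tilde\psi_N(h,h_t)|\le Ct^2, \tag{3.8a}$$

$$|f_N(h)-f(h)|+|Df_N(h;h'-h)-Df(h;h'-h)|\le C\Delta, \tag{3.8b}$$

$$-C\Delta^{1/2}\le\tilde\psi_N(h,h')-\tilde\psi(h,h')\le C\Delta-\hat r\Delta^{1/2}. \tag{3.8c}$$

In particular, $\psi_N(h)-\psi(h)$ satisfies the bounds in (3.8c).

*Proof.* By the chain rule and Assumption 3.1(c), both $\phi_N^j(h_t,x)$ and $\partial_t\phi_N^j(h_t,x)$ are fixed Lipschitz functions of the bounded vector $(S_N(h_t)(x),\partial_tS_N(h_t)(x),x)$. By Lemma 3.3, they are therefore

- continuous in $(h,h')$, uniformly in $x$;
- Lipschitz continuous in $t$ and in $x$, with constant $C$;
- within $C\Delta$ of their counterparts for $N=\infty$.

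The first property gives the continuity assertion. Lipschitz continuity of the derivative in $t$ gives a Taylor remainder of at most $Ct^2$, uniformly in $x$, and hence (3.8a).

Replacing $\phi_N^j,D\phi_N^j$ by $\phi^j,D\phi^j$ causes an error of at most $C\Delta$. So does replacing $s^-$ by $s$ in the integral, or $T_N$ by $[0,L]$ in the maximum. This proves (3.8b). It also proves (3.8c), because the remaining term $-\Delta^{1/2}r^j(x)$ lies between $-C\Delta^{1/2}$ and $-\hat r\Delta^{1/2}$, and $\Delta\le L$. □

## 4. WEAK CONSISTENCY

For finite $N$, let $\Pi_Nh$ be the piecewise affine interpolant of $h\in H$ on $T_N$. Then $\Pi_Nh\in H_N$ and $\sup|\Pi_Nh-h|\le\gamma\Delta$. The functions $f_N,\psi_N,Df_N,\tilde\psi_N$ depend only on the nodal values of $h$ and $h'$. Hence *they are unchanged when $h$ or $h'$ is replaced by its interpolant*.

**Theorem 4.1. (Epiconvergence)** Under Assumption 3.1, for either beam, the $\mathbf P_N$ epiconverge to $\mathbf P$.

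*Proof.* Suppose that $h_N\in H_N$ and $h_N\to h$ along a subsequence. Then $h\in H$, and Lemma 3.4 gives $f_N(h_N)\to f(h)$ and $\psi_N(h_N)\to\psi(h)$. This proves part (b) of Definition 2.1. For part (a), let $h\in Z$ and $h_N=\Pi_Nh$. Then $h_N\to h$, so $f_N(h_N)\to f(h)$, and for large $N$

$$\psi_N(h_N)=\psi_N(h)\le\psi(h)+C\Delta-\hat r\Delta^{1/2}\le0. \tag{4.1}$$

□

Next we introduce the optimality functions. Fix $\omega>0$ and write $a_+\triangleq\max\{a,0\}$. For $h,h'\in H$, let

$$F_N(h,h')\triangleq\max\{f_N(h')-f_N(h)-\omega\psi_N(h)_+,\ \psi_N(h')-\psi_N(h)_+\}, \tag{4.2a}$$

$$\tilde F_N(h,h')\triangleq\max\{Df_N(h;h'-h)-\omega\psi_N(h)_+,\ \tilde\psi_N(h,h')-\psi_N(h)_+\}+\tfrac12\|h'-h\|_2^2, \tag{4.2b}$$

where $\|\cdot\|_2$ is the $L_2$ norm. For $h\in H_N$, let

$$\theta_N(h)\triangleq\min_{h'\in H_N}\tilde F_N(h,h'). \tag{4.2c}$$

These are the functions of [4], with two misprints corrected. The bounds $r^j$, present in (3.12a) of [4], are missing from (3.14), (3.20a,b), (4.9b) and (4.12a,b) there, and they are needed to have $\tilde F_N(h,h)=0$. Also, the constraint maxima must exclude the cost index $j=0$.

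**Theorem 4.2.** Under Assumption 3.1, for either beam and each $N$, including $N=\infty$, $\theta_N$ is a continuous optimality function for $\mathbf P_N$. Moreover, $\theta_N(h)=0$ if and only if

$$\partial_tF_N(h,h_t)\big|_{t=0+}\ge0\qquad\text{for all }h'\in H_N. \tag{4.3}$$

*Proof.* Since $\tilde F_N$ is continuous and $H_N$ is compact, $\theta_N$ is well defined and continuous. Since $\tilde F_N(h,h)=0$, we have $\theta_N\le0$.

Let $h,h'\in H_N$, so that $h_t\in H_N$. The function $t\mapsto\tilde F_N(h,h_t)$ is convex and vanishes at $0$. It is therefore nonnegative on $[0,1]$ exactly when its right derivative at $0$ is nonnegative. By (3.8a), it differs from $F_N(h,h_t)$ by at most $Ct^2$, so the two have the same right derivative at $0$. This proves the equivalence.

If $h\in Z_N$ and (4.3) fails for some $h'$, then $F_N(h,h_t)<0$ for small $t>0$. This means that $f_N(h_t)<f_N(h)$ and $\psi_N(h_t)<0$, so $h$ is not a local minimizer. □

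**Theorem 4.3.** Under Assumption 3.1, for either beam, all $N$ and all $h\in H_N$,

$$|\theta_N(h)-\theta(h)|\le C\Delta^{1/2}. \tag{4.4}$$

*Proof.* Replacing $h'\in H$ by $\Pi_Nh'$ affects only the quadratic term of $\tilde F_N(h,h')$, and changes it by at most $C\Delta$. Hence $\theta_N(h)$ is within $C\Delta$ of $\min_{h'\in H}\tilde F_N(h,h')$. By (3.8b,c), $|\tilde F_N-\tilde F|\le C\Delta^{1/2}$ on $H\times H$, so this minimum is within $C\Delta^{1/2}$ of $\theta(h)$. □

We have arrived at the main result of [4].

**Corollary 4.4.** Under Assumption 3.1, for both the cantilever and the fixed beam, the pairs $(\mathbf P_N,\theta_N)$ are weakly consistent approximations to $(\mathbf P,\theta)$. If $h_N\in H_N$ and $\theta_N(h_N)\to0$, in particular if each $h_N$ is stationary for $\mathbf P_N$, then every accumulation point of $\{h_N\}$ is stationary for $\mathbf P$. It is feasible if the $h_N$ are.

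*Proof.* By (4.4) and the continuity of $\theta$, $\theta_N(h_N)\to\theta(h)$ along any subsequence on which $h_N\in H_N$ and $h_N\to h$. Combine this with Theorems 4.1 and 4.2. □

## 5. INFEASIBLE STATIONARY POINTS

Corollaries 3.13 and 4.7 of [4] add that the approximations are consistent if $0\notin\partial\psi(h)$ whenever $\psi(h)>0$. (We read the membership signs in this hypothesis, and in Definition 2.6 of [4], as negated, as their context requires.) According to Theorem 3.7(c) of [4], the hypothesis means that $h$ violates the first order condition for minimizing $\psi$ over $H$. We therefore call $h\in H$ *regular* if $\partial_t\psi(h_t)|_{t=0+}<0$ for some $h'\in H$.

By (3.8a) and the convexity of $t\mapsto\tilde\psi_N(h,h_t)$, the following two conditions on $h\in H_N$ are equivalent:

$$\partial_t\psi_N(h_t)\big|_{t=0+}<0\quad\text{for some }h'\in H_N, \tag{5.1a}$$

$$\tilde\psi_N(h,h')<\psi_N(h)\quad\text{for some }h'\in H_N. \tag{5.1b}$$

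If $\psi_N(h)>0$, then $F_N(h,h_t)=\psi_N(h_t)-\psi_N(h)$ for small $t$. Hence, by Theorem 4.2, *at an infeasible design these conditions are equivalent to $\theta_N(h)<0$.*

**Theorem 5.1.** Let Assumption 3.1 hold, and consider either beam.

(a) Suppose that every $h\in H$ with $\psi(h)>0$ is regular. Then $\theta<0$ on $H\setminus Z$. Hence the accumulation points in Corollary 4.4 are feasible even if the $h_N$ are not.

(b) Suppose that every $h\in H$ with $\psi(h)\ge0$ is regular. Then there is an $N_1$ such that the pairs $(\mathbf P_N,\theta_N)$, $N\ge N_1$, are consistent approximations to $(\mathbf P,\theta)$.

*Proof.* Part (a) is the preceding equivalence with $N=\infty$.

If (b) fails, then for infinitely many $N$ there is an $h_N\in H_N$ with $\psi_N(h_N)>0$ and $\theta_N(h_N)=0$. Pass to a subsequence on which $h_N\to h$. Then $\psi(h)\ge0$, so $\tilde\psi(h,h')<\psi(h)$ for some $h'\in H$. By Lemma 3.4,

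$$\tilde\psi_N(h_N,\Pi_Nh')-\psi_N(h_N)=\tilde\psi_N(h_N,h')-\psi_N(h_N)\ \to\ \tilde\psi(h,h')-\psi(h)<0. \tag{5.2}$$

Thus (5.1b) holds at $h_N$ for large $N$, which contradicts $\theta_N(h_N)=0$. □

The hypothesis of (b) is a familiar extended constraint qualification (see, e.g., [1, Definition 3]). In [4], consistency is asserted for all $N$ under the hypothesis of (a). The next example shows that neither of the two changes made in (b) can simply be dropped.

**Example 5.2.** For either beam, take $L=1$, $\alpha=1$, $\beta=2$ and $\gamma=0$. The designs are the uniform beams $h\equiv1+\tau$, $\tau\in[0,1]$. Let the cost be the volume, let $m=0$, $q=1$ and $r^1\equiv1$, and let

$$\tilde\phi^1=1+a(h-1)-9(h-1)(x-\tfrac13)^2, \tag{5.3a}$$

where the function $a:[0,1]\to\mathbb R$ has a Lipschitz derivative. If $3$ does not divide $N$, the distance from $1/3$ to $T_N$ is $\Delta/3$. Therefore

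$$\psi=a(\tau),\qquad\psi_N=a(\tau)-\tau\Delta^2-\Delta^{1/2}. \tag{5.3b}$$

(i) Let $a(\tau)=\int_0^\tau(\sigma^2\sin^2(\pi/\sigma)+\sigma^{16})\,d\sigma$. The integrand has a bounded derivative and $\tau=0$ is feasible, so all the standing assumptions of [4] hold. At every infeasible design, $\tau>0$ and $a'(\tau)>0$, so the design is regular.

Now let $k$ be a power of $2$, and take $N=k^8$ and $\tau=1/k$. Then $d\psi_N/d\tau=k^{-16}-\Delta^2=0$, so (5.1a) fails. On the other hand,

$$a(1/k)\ge\int_k^\infty\frac{\sin^2\pi u}{u^4}\,du\ge\frac12\sum_{i>k}i^{-4}\ge\frac1{6(k+1)^3}. \tag{5.3c}$$

Hence $\psi_N\ge\frac16(k+1)^{-3}-2k^{-4}>0$ for $k\ge16$. Thus $\theta_N$ vanishes at an infeasible design for infinitely many $N$, although the hypothesis of Theorem 5.1(a) holds.

(ii) Let $a(\tau)=1+\frac14(\tau-\frac12)+8(\tau-\frac12)^3$. Then $a(0)<0$ and $a'>0$, so the hypothesis of Theorem 5.1(b) holds. For $N=2$ and $\tau=\frac12$, we have $d\psi_N/d\tau=0$ and $\psi_N=\frac78-2^{-1/2}>0$. Thus coarse meshes may have to be excluded. □

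## 6. CONCLUSION

Under Assumption 3.1, weak consistency for both beams follows from the operator estimate (3.5), the product rule, and elementary properties of maxima. Lemmas 3.2-3.4 take the place of the state error estimates, sensitivity equations and derivative error estimates in Sections 3 and 4 and the Appendix of [4]. Explicit gradients remain useful for computation, but the proof does not need them.

Infeasible stationary points of the discrete problems are not excluded by the hypothesis given in [4]. They are excluded on all sufficiently fine meshes if the constraint qualification also holds where $\psi=0$.

## 7. REFERENCES

[1] G. Bigi and R. Tomassini, "Exact Penalty Methods with Adaptive Discretization for Nonsmooth Semi-Infinite Optimization", arXiv:2611.03920, 2026.

[2] F. Brezzi, J. Rappaz and P.-A. Raviart, "Finite Dimensional Approximation of Nonlinear Problems. Part I: Branches of Nonsingular Solutions", *Numerische Mathematik*, Vol. 36, pp. 1-25, 1980.

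[3] D. Davis and D. Drusvyatskiy, "Graphical Convergence of Subgradients in Nonconvex Optimization and Learning", arXiv:1810.07590, 2018.

[4] C. Kirjner Neto and E. Polak, "On the Use of Consistent Approximations for the Optimal Design of Beams", Memorandum No. UCB/ERL M94/22, University of California, Berkeley, 1994. All statement numbers and corrections above refer to this memorandum. We have not consulted the later version in *SIAM Journal on Control and Optimization*, Vol. 34, 1996.

[5] E. Polak, "On the Mathematical Foundations of Nondifferentiable Optimization in Engineering Design", *SIAM Review*, Vol. 29, 1987.

[6] E. Polak, "On the Use of Consistent Approximations in the Solution of Semi-Infinite Optimization and Optimal Control Problems", *Mathematical Programming*, Vol. 62, pp. 385-414, 1993.

[7] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I*, Springer-Verlag, 1972.

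[8] J. O. Royset, "Consistent Approximations in Composite Optimization", arXiv:2201.05250, 2022.
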